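# Inverse Reinforcement Learning in Contextual MDPs without a Model or a Planner, under Curvature or Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inverse reinforcement learning in contextual MDPs whose dynamics do not depend on the context. The learner sees one optimal trajectory for each of $n$ i.i.d. contexts with a known law. It has no transition model, simulator, planner or policy class, and the state space is arbitrary. We give conditions under which variation across contexts replaces all of these.

(1) Suppose that the reward mapping is linear with full column rank, the context density is regular, and the usual planner-based loss has positive curvature. Then a polynomial-time spectral method recovers the mapping, up to scale, at rate $n^{-1/2}$. For Gaussian contexts, curvature is needed to identify the mapping from feature expectations even when the dynamics are known.

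(2) For finite nonlinear classes whose reward directions have overlapping laws, we estimate the planner-based loss without planning. If the class is low-dimensional or its reward laws are smooth, this gives a reward whose optimal policies are near-optimal on average, with no identifiability assumption.

(3) Consider an even number $k$ of features, $k$-dimensional Gaussian contexts, and linear mappings of condition number at most $\kappa$, where $\kappa\ge5$. The minimax number of trajectories for small regret $\epsilon$ is $\kappa^{\Theta(k)}/\epsilon^2$, up to constant and logarithmic factors.

## 1 Introduction

A hospital's records hold one treatment history per patient, along with static attributes such as age and weight. Clinicians pursue different goals for different patients, and we would like to infer these goals from the records. Korsunsky et al. [2019] formalized this task as Contextual Inverse Reinforcement Learning (COIRL). A context determines the reward in a fixed Markov decision process (MDP), an expert acts optimally, and the learner seeks the mapping from contexts to rewards.

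They motivate the problem by safety and by the absence of a simulator. Yet their algorithms repeatedly solve the MDP, and to study sepsis they had to cluster the measurements into a tabular simulator. The journal version [Belogolovsky et al., 2021] takes the dynamics as known. This leaves a basic question: *can the mapping be learned from the records alone, when the state space is too large to estimate either the dynamics or the expert's policy?*

Later work has sharpened the rates for learners that know which behaviors are feasible, both online [Gupta et al., 2026; Dewasurendra, 2026] and offline [Fatemi et al., 2026]. Schlaginhaufen and Kamgarpour [2026] obtain parametric rates on general state spaces for entropy-regularized inverse reinforcement learning (IRL) under a curvature condition, but their estimator uses the optimal value of the MDP. Swamy et al. [2023] replace planning by resets of the environment. Other results estimate tabular or linear dynamics [Zhao et al., 2023; Lazzati et al., 2024], choice and transition probabilities [Hotz and Miller, 1993], or a parametric feasible set [Ren et al., 2025].

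Our starting point is that, when the dynamics are shared, the treatment policy used for one patient was available for every other patient. The population therefore displays the alternatives that a planner would have to compute. This is the logic of revealed preference [Varian, 1984], and related restrictions identify discrete choice models [Shi et al., 2018; Allen and Rehbeck, 2019]. The difficulty is that single trajectories are noisy and high-dimensional contexts have no close neighbors. We instead average the comparisons through a change of measure on contexts. This gives three results, for i.i.d. contexts and shared dynamics.

1. **Linear mappings.** Given a regular context density and a mapping of full column rank, the Hessian of the planner-based loss is observable up to an injective factor. Its null vector is the true mapping. Under positive curvature this gives polynomial time and sample bounds (Theorem 1). For Gaussian contexts, curvature follows quantitatively from identifiability with *known* dynamics (Proposition 1).
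2. **Nonlinear mappings.** Under overlap, and given the context law or enough unlabeled contexts, the loss itself is observable. For low-dimensional or smooth classes this gives small regret in every environment (Theorem 2).
3. **Lower bounds.** For Gaussian contexts, the rank condition is needed and the dependence on accuracy and curvature is optimal. Without curvature, having no planner costs a factor exponential in the number of features (Theorem 3).

The closest IRL method is that of Pirotta and Restelli [2016], who seek rewards for which the expert's policy gradient vanishes. They need a differentiable model of that policy. In our first algorithm the context acts as the policy parameter, and the score of the context density replaces the score of the policy. The integration by parts is that of Stein [1981] and Stoker [1986]. Our second algorithm outputs a center of the plausible rewards, an idea used by Besbes et al. [2021] and Gollapudi et al. [2021]. We know of no earlier finite-sample IRL guarantee that uses neither access to the dynamics nor a model of the dynamics, policy or value function.

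## 2 Problem formulation and notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

**Contextual MDPs:** An *environment* has measurable state and action spaces, a transition kernel, an initial distribution, a discount $\gamma\in[0,1)$ and features $\phi(s)\in\mathbb R^k$ with $|\phi(s)|\le1$. As in Korsunsky et al. [2019], none of these depends on the context. The reward in context $c$ is $f^*(c)\cdot\phi(s)$.

A trajectory has feature sum $y=(1-\gamma)\sum_t\gamma^t\phi(s_t)$. Let $K$ be the closure of the set of feature expectations $\mathbb E_\pi y$ over all policies and their mixtures. It is a compact convex subset of the unit ball. The optimal value for reward coefficients $r$ is
$$h(r)=\max_{x\in K}r\cdot x .$$
This function is convex, positively homogeneous and 1-Lipschitz. Its subdifferential $\partial h(r)$ is the set of maximizers.

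**COIRL without dynamics:** The learner receives $n$ i.i.d. pairs $(c_i,y_i)$, where $y_i$ comes from one expert trajectory in context $c_i$. It knows nothing about $K$. Write $\mu(c)=\mathbb E[y\mid c]\in K$. The expert is *optimal* if $\mu(c)\in\partial h(f^*(c))$ almost surely. Define
$$L(f)=\mathbb E\big[h(f(c))-f(c)\cdot\mu(c)\big],\qquad
\mathrm{Reg}(f)=\mathbb E\Big[h(f^*(c))-\min_{x\in\partial h(f(c))}f^*(c)\cdot x\Big].$$
The loss $L$ is the population form of the min-max objective of Korsunsky et al. The regret is the value lost by later optimizing the learned reward on a fresh context, with ties broken against the learner.

Our upper bounds use only $|y|\le1$ and $\mathbb E[y\mid c]\in K$. Thus $y$ may be the features of a single state at a geometric time. The expert may also be confined to an unknown policy class, or use private information independent of $c$. The set $K$ then consists of what such an expert can achieve.

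## 3 Methods

Both methods are offline, and neither solves an MDP. Proofs are in the appendices.

### 3.1 A spectral algorithm for linear mappings

Let $f^*(c)=W^\top c$, where $W\in\mathbb R^{d\times k}$, $d\ge2$ and $\|W\|=1$. Assume that $W$ has rank $k$, with smallest singular value $\sigma>0$, and that contexts have a known density $p$ on $\mathbb R^d$. The optimal feature expectation $\mu^*(c)=\nabla h(W^\top c)$ is then unique for almost every $c$.

The learner chooses a *window*: a locally Lipschitz function $q$ on $\mathbb R^d$ with $0\le q\le p$ and
$$\Lambda^2:=\int_{p>0}\frac{|c|^2\big(|c|\,|\nabla q(c)|+2\sqrt d\,q(c)\big)^2}{p(c)}\,dc<\infty .$$

- For standard Gaussian contexts, $q=p$ gives $\Lambda=O(d^{3/2})$.
- For contexts uniform on the simplex, as in the driving task of Korsunsky et al., multiply each context by an independent Gamma$(d,1)$ variable. Optimal behavior is unchanged, and the coordinates become independent standard exponentials. The window $q=p\min\{1,d\min_jc_j\}$ satisfies $|\nabla q|\le2dp$, so $\Lambda=O(d^2)$.

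Let $J(V)=\int q(c)\,h(V^\top c)\,dc$. Up to a linear term, this is the loss $L$ with $p$ replaced by $q$. Each observation defines a linear map from $\mathbb R^{d\times k}$ to $\mathbb R^{d\times d}$:
$$\mathcal Z_{c,y}V=-\frac{(c^\top Vy)\big(\nabla q(c)\,c^\top+q(c)I\big)+q(c)\,Vy\,c^\top}{p(c)} .$$

**Lemma 1.** *The function $J$ is twice differentiable at $W$. Its Hessian $\mathcal H$ is positive semidefinite, and $\mathcal HW=0$. The map $\mathcal S=\mathbb E\,\mathcal Z_{c,\mu^*(c)}$ satisfies*
$$\mathcal SV=W(\mathcal HV)^\top\quad\text{for all }V. \tag{1}$$

The left side of (1) is a moment of the data of an optimal expert. The right side describes how a planner responds to changes in the reward. Since $W$ is injective, $\mathcal S$ and $\mathcal H$ have the same null space. Define the *curvature*
$$\lambda=\min\{\langle B,\mathcal HB\rangle:\ \|B\|=1,\ \langle B,W\rangle=0\}.$$

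> **Algorithm 1: Spectral COIRL**
> 1. Form $\hat{\mathcal S}=\frac1n\sum_i\mathcal Z_{c_i,y_i}$.
> 2. Let $V$ minimize $\|\hat{\mathcal S}V\|$ subject to $\|V\|=1$.
> 3. Compute the largest and smallest eigenvalues of the quadratic form $U\mapsto\langle U,\hat{\mathcal S}(U^\top V)\rangle$ on $\mathbb R^{d\times d}$. Return $\hat W=V$ if their sum is positive, and $\hat W=-V$ otherwise.

This takes $O(nd^3k)$ operations and two eigenvalue computations of size at most $d^2$.

**Theorem 1.** *In the setting above, suppose $\lambda>0$. Put $\zeta^2=\mathbb E|\mu(c)-\mu^*(c)|^2$ and $\xi=\Lambda\big((n\delta)^{-1/2}+\zeta\big)$. If $\xi\le\sigma^3\lambda/9$, then with probability at least $1-\delta$,*
$$\|\hat W-W\|\le\frac{3\xi}{\sigma\lambda}.$$
*If $q=p$, then on the same event $\mathrm{Reg}(\hat W)\le2\Lambda\|\hat W-W\|^2/\sigma$.*

For an optimal expert and $\epsilon\le\sigma^2/3$, error $\epsilon$ therefore needs at most $9\Lambda^2/(\delta\sigma^2\lambda^2\epsilon^2)$ trajectories. When $q=p$, the regret decays as $1/n$. Error $\epsilon$ also makes any optimal policy for $\hat W^\top c$ a $2\epsilon|c|$-optimal policy, for every context and under any new dynamics.

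**When curvature holds:** The next result relates $\lambda$ to the expert's behavior.

**Proposition 1.** *Let $W$ be as above.*

*(a) Let contexts be standard Gaussian and $q=p$. There is a rank-$k$ matrix $V$ with $\|V\|=1$ and $\|V-W\|\ge\sigma/20$ such that, in the same environment,*
$$\mathbb E|\nabla h(V^\top c)-\mu^*(c)|\le d^{1/4}\sqrt\lambda .$$

*(b) Let $K$ be a polytope, as in a finite MDP. Call $x-x'$ a switch if the optimal face is the edge $[x,x']$ at some context where $q>0$. If there are $k+1$ switches, any $k$ of which are linearly independent, then $\lambda>0$.*

In the Gaussian case, $\lambda=0$ thus means that feature expectations fail to identify $W$ even with known dynamics. Conversely, suppose that every unit-norm mapping at distance at least $\sigma/20$ changes the optimal feature expectations by at least $\nu$ on average. Then $\lambda\ge\nu^2/\sqrt d$, and Algorithm 1 needs only $\mathrm{poly}(d,1/\sigma,1/\nu,1/\epsilon,1/\delta)$ optimal trajectories.

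### 3.2 A reweighting algorithm for nonlinear mappings

We now drop linearity and curvature. The context space is arbitrary, and $F$ is a finite class of mappings with $|f(c)|\le1$. Write $\theta_f=f/|f|$, chosen arbitrarily where $f=0$. Define a measure on the unit sphere of $\mathbb R^k$ by
$$m_f(A)=\mathbb E\big[\,|f(c)|\,\mathbf 1\{\theta_f(c)\in A\}\big].$$
The class has *overlap* $\Gamma\ge1$ if $m_f\le\Gamma m_g$ for all $f,g\in F$. This condition involves only the class and the context law.

Weights $w_{f,g}$ from the sphere to $[0,\Gamma]$, with $w_{f,f}=1$, are *$\rho$-accurate* if
$$\Big|\int\psi\,w_{f,g}\,dm_g-\int\psi\,dm_f\Big|\le\rho$$
for all $f,g\in F$ and all 1-Lipschitz $\psi$ with $|\psi|\le1$. When the context law is known, $w_{f,g}=dm_f/dm_g$ gives $\rho=0$. Otherwise contexts without demonstrations suffice. Put $\ell=\log(2|F|^2/\delta)$.

**Lemma 2.** *Let $F$ have overlap $\Gamma$ and let $\rho\in(0,1]$. From $O\big(\Gamma^2\rho^{-2}((17/\rho)^k+\ell)\big)$ i.i.d. contexts one can compute weights that are $\rho$-accurate with probability at least $1-\delta$.*

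If $g$ is the true mapping, reweighting the expert's returns under $g$ gives the optimal value of $f$. If $g$ is wrong, it gives an underestimate, since the expert's behavior is still feasible. Maximizing over $g$ therefore finds the optimal value without knowing the truth.

> **Algorithm 2: Reweighted COIRL**, with tolerance $\eta$ and $\Delta=4\sqrt{\Gamma\ell/n}+\rho$
> 1. For $f,g\in F$, compute $\hat J_g(f)=\frac1n\sum_iw_{f,g}(\theta_g(c_i))\;g(c_i)\cdot y_i$.
> 2. Set $\hat L(f)=\max_g\hat J_g(f)-\hat J_f(f)$.
> 3. Return $G=\{f\in F:\hat L(f)\le\eta+2\Delta\}$.

A random vector $r$ is *$\beta$-smooth* if $|\mathbb E\psi(r+te_j)-\mathbb E\psi(r)|\le\beta t$ for every coordinate $j$, every $t>0$ and every measurable $\psi$ with $|\psi|\le1$.

**Theorem 2.** *Let $F$ have overlap $\Gamma$, and suppose $f^*\in F$ and $L(f^*)\le\eta$. Fix $\rho$-accurate weights with $\rho\le1$, independently of the demonstrations. Let $n\ge\Gamma\ell$ and $\alpha=(1+\Gamma)\eta+4\Delta$. In every environment, with probability at least $1-\delta$,*
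$$L(f)-\Gamma\eta-2\Delta\le\hat L(f)\le L(f)+2\Delta\qquad\text{for all }f\in F. \tag{2}$$
*On this event $f^*\in G$, and the following hold.*

*(a) If $F$ lies in a vector space of dimension $D\ge1$, the centroid $\hat f$ of $\operatorname{conv}G$ has $\mathrm{Reg}(\hat f)\le(D+1)\alpha$.*

*(b) Every $\hat f\in G$ for which $\hat f(c)$ is $\beta$-smooth has $\mathrm{Reg}(\hat f)\le\eta+2k\sqrt{\beta\alpha}$.*

For example, let $c$ be uniform on $[-1,1]^d$. Let each $f$ apply some volume-preserving map of the cube, keep the first $k$ coordinates, and divide by $\sqrt k$. Then $\Gamma=1$ and $\beta=\sqrt k$, so $O(k^5\ell/\epsilon^4)$ optimal trajectories give regret $\epsilon$, however irregular the maps are.

**Sub-optimal experts and infinite classes:** The tolerance $\eta$ allows the expert to lose value $\eta$ on average. It also lets us replace an infinite class by a finite net. For $d\ge k$, let $\mathcal W_\kappa$ be the set of $d\times k$ matrices with all singular values in $[1/\kappa,1]$.

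**Corollary 1.** *Let contexts be standard Gaussian, let $f^*(c)=W^\top c$ with $W\in\mathcal W_\kappa$, and let the expert be optimal. For $\epsilon,\delta\in(0,1)$, in every environment,*
$$n=O\Big(\frac{\kappa^{2k+1}d^4k^4}{\epsilon^2}\log\frac{2d\kappa}{\epsilon\delta}\Big)$$
*trajectories suffice to find a linear mapping of regret at most $\epsilon$ with probability at least $1-\delta$.*

## 4 Lower bounds

Here contexts are standard Gaussian and the expert is optimal. In parts (a) and (b), the learner may see complete trajectories, including actions.

**Theorem 3.** *There is an absolute constant $a_0>0$ such that the following hold.*

*(a) Let $d=k$ be even, $\kappa\ge5$ and $\epsilon\le a_0$. Suppose that, for every environment and every $W\in\mathcal W_\kappa$, a learner outputs a possibly nonlinear mapping of regret at most $\epsilon$ with probability at least $3/4$. Then $n\ge a_0(\kappa/4)^{k/2}/\epsilon^2$.*

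*(b) Let $d=k\ge2$, $q=p$, $0<\lambda\le1/(12\sqrt k)$ and $\epsilon\le1/3$. Suppose that a learner attains $\|\hat W-W\|\le\epsilon$ with probability at least $3/4$ on every instance with $\|W\|=1$, $\sigma=1/\sqrt k$ and curvature $\lambda$. Then $n\ge a_0/(k\lambda^2\epsilon^2)$.*

*(c) If $d<k$, there are two instances with $\langle W_+,W_-\rangle=0$ and the same law of $(c,y)$. In each of them, $K$ and $\mu$ together determine the mapping up to scale.*

Part (a) and Corollary 1 give the rate $\kappa^{\Theta(k)}/\epsilon^2$. A learner that knows $h$ can estimate $L$ by a direct average, and the proof of Corollary 1 then applies with $\Gamma=1$. The exponential factor is therefore the cost of not knowing the environment. Theorem 1 shows that inverse-polynomial curvature removes it.

## 5 Discussion

The reward mapping can be easier to learn than the policy or the dynamics. In the environments of Appendix D, actions are scrambled independently at each initial state, so the data do not reveal how to act at an unseen one. The reward can still be learned. Turning it into a policy is then an ordinary reinforcement learning problem.

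The results have limits. Both algorithms need dynamics shared across contexts. The rank condition requires $d\ge k$, which the driving task of Korsunsky et al. satisfies and their sepsis task ($d=8$, $k=42$) does not. Algorithm 2 enumerates the class and is not efficient in general. The lower bounds use continuous action spaces, and we have run no experiments. The constant in the exponent of $\kappa^{\Theta(k)}$ and the best dependence on $d$ remain open.

## A Proof of Theorem 1

Write $W^+=(W^\top W)^{-1}W^\top$ and $Q(c)=q(c)c$, and let $Q'$ be the Jacobian of $Q$. On $\{p=0\}$, both $q$ and $\nabla q$ vanish almost everywhere. Cauchy–Schwarz gives
$$\int|c|\big(|c||\nabla q|+2\sqrt d\,q\big)\,dc\le\Lambda. \tag{3}$$
Hence $Q$ and $|c|Q'$ are integrable.

**Proof of Lemma 1.** The function $h$ is differentiable almost everywhere. For $V$ of rank $k$, dominated convergence and convexity show that $J$ is differentiable, with
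$$\nabla J(V)=\int Q(c)\,\nabla h(V^\top c)^\top dc .$$
For invertible $A$, define $T_AQ(x)=Q(A^{-1}x)/|\det A|$. The maps $T_A$ form a group of isometries of $L^1$. Substituting $x=Ac$ gives
$$\nabla J(A^\top W)=\int T_AQ(x)\,\mu^*(x)^\top dx. \tag{4}$$

We claim that $A\mapsto T_AQ\in L^1$ is differentiable at $I$. Let $M$ be near $I$, and put $M_t=I+t(M-I)$. Since $Q$ is locally Lipschitz, for almost every $x$,
$$Q(Mx)-Q(x)-Q'(x)(M-I)x=\int_0^1\big[Q'(M_tx)-Q'(x)\big](M-I)x\,dt .$$
The function $Y(x)=|x|Q'(x)$ is integrable. As $M\to I$, we have $Y(M_t\,\cdot)\to Y$ in $L^1$ and $|x|/|M_tx|\to1$ uniformly in $x$, both uniformly in $t$. So the right side has $L^1$ norm $o(\|M-I\|)$. Taking $M=A^{-1}$ proves the claim. The derivative in direction $U$ is $-g_U$, where
$$g_U(x)=(\nabla q\cdot Ux+q\operatorname{tr}U)\,x+q\,Ux .$$
By (3), $\int|g_U|\le\Lambda\|U\|$.

Every $V$ near $W$ equals $A^\top W$ with $A^\top=I+(V-W)W^+$. Since $\mu^*$ is bounded, (4) shows that $\nabla J$ is differentiable at $W$. Its derivative $\mathcal H$ is therefore symmetric, and it is positive semidefinite by convexity. As $\nabla J(tW)$ is constant for $t>0$, we have $\mathcal HW=0$.

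Differentiating (4) in direction $U$ and pairing with $V$ gives
$$\langle\mathcal H(U^\top W),V\rangle=-\int g_U(x)^\top V\mu^*(x)\,dx=\langle U,\mathcal SV\rangle. \tag{5}$$
The left side equals $\langle U^\top W,\mathcal HV\rangle=\langle U,W(\mathcal HV)^\top\rangle$. Since $U$ is arbitrary, (1) follows. ∎

**Proof of Theorem 1.** *Sampling error.* The map $\mathcal Z_{c,y}$ is linear in $y$, and its Hilbert–Schmidt norm is at most $|y||c|(|c||\nabla q|+2\sqrt d\,q)/p$. In that norm,
$$\mathbb E\|\hat{\mathcal S}-\mathbb E\hat{\mathcal S}\|^2\le\Lambda^2/n,\qquad\|\mathbb E\hat{\mathcal S}-\mathcal S\|\le\Lambda\zeta .$$
By Markov's inequality, $\|\hat{\mathcal S}-\mathcal S\|\le\xi$ with probability at least $1-\delta$. We work on this event.

*Direction.* Let $V$ be the minimizer in step 2, signed so that $\langle V,W\rangle\ge0$. Let $V_\perp$ be its component orthogonal to $W$. By (1) and $\mathcal SW=0$,
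$$\sigma\lambda\|V_\perp\|\le\|\mathcal SV\|\le\|\hat{\mathcal S}V\|+\xi\le\|\hat{\mathcal S}W\|+\xi\le2\xi .$$
Thus $\|V-W\|\le\sqrt2\|V_\perp\|\le3\xi/(\sigma\lambda)$.

*Sign.* Let $\bar\lambda\ge\lambda$ be the largest eigenvalue of $\mathcal H$, with unit eigenvector $B$. By (5),
$$\langle U,\mathcal S(U^\top W)\rangle=\langle\mathcal H(U^\top W),U^\top W\rangle\ge0 .$$
Taking $U^\top$ proportional to $BW^+$ shows that the maximum over unit $U$ is at least $\sigma^2\bar\lambda$. By (1), $\mathcal S$ has operator norm at most $\bar\lambda$. So, on unit $U$, the form in step 3 differs from this one by at most
$$\xi+\bar\lambda\|V-W\|\le\frac{4\bar\lambda\xi}{\sigma\lambda}\le\frac49\sigma^2\bar\lambda .$$
Its extreme eigenvalues therefore have a positive sum. Replacing $V$ by $-V$ negates that sum, so step 3 returns $\hat W=V$.

*Regret.* Put $A^\top=I+(\hat W-W)W^+$, so that $\|A-I\|\le\|\hat W-W\|/\sigma\le1/3$. Then $\hat W=A^\top W$ has rank $k$, and $A=e^U$ with $\|U\|\le2\|\hat W-W\|/\sigma$. Since the $T_A$ are a group of isometries,
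$$\|T_AQ-Q\|_{L^1}\le\lim_{j\to\infty}j\,\|T_{e^{U/j}}Q-Q\|_{L^1}\le\Lambda\|U\| .$$
By (4), $\|\nabla J(\hat W)-\nabla J(W)\|\le2\Lambda\|\hat W-W\|/\sigma$. Optimality under $\hat W$ gives $\langle\hat W,\nabla J(W)-\nabla J(\hat W)\rangle\le0$. For $q=p$ we conclude that
$$\mathrm{Reg}(\hat W)=\langle W,\nabla J(W)-\nabla J(\hat W)\rangle\le\langle W-\hat W,\nabla J(W)-\nabla J(\hat W)\rangle\le\frac{2\Lambda}{\sigma}\|\hat W-W\|^2.\quad∎$$

## B Proof of Proposition 1

Let $B$ attain the minimum that defines $\lambda$.

**(a)** Put $U^\top=BW^+$, $t=\sigma/10$ and $W_t=e^{tU^\top}W$. Then $\|tU\|\le1/10$, and the exponential series gives $\|W_t-W-tB\|\le t/10$. So $V=W_t/\|W_t\|$ has rank $k$ and satisfies
$$\|V-W\|\ge\langle V,B\rangle\ge t/2 .$$
Its optimal feature expectation at $c$ is $\mu^*(e^{tU}c)$.

Let $u$ be a mollification of $x\mapsto h(W^\top x)$. It is smooth and convex, with $|\nabla u|\le1$. Let $p_s$ be the density of $e^{sU}c$. Every positive semidefinite matrix $H$ satisfies $|Hv|^2\le(v^\top Hv)\operatorname{tr}H$. Integrating along the flow and applying Cauchy–Schwarz gives
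$$\mathbb E|\nabla u(e^{tU}c)-\nabla u(c)|\le\int_0^t\Big(\int p\,(Ux)^\top\nabla^2u\;Ux\,dx\Big)^{1/2}\Big(\int\frac{p_s^2}{p}\operatorname{tr}\nabla^2u\,dx\Big)^{1/2}ds .$$

By integration by parts, the first inner integral is $-\int(Ug_U)\cdot\nabla u$. As the mollification shrinks, $\nabla u\to W\mu^*$ almost everywhere. Since $U^\top W=B$, this integral tends to $-\int g_U^\top B\mu^*$, which equals $\lambda$ by (5).

The second inner integral is at most $\int|\nabla(p_s^2/p)|$, again by parts. The inverse covariance of $p_s$ is $I+P$, with $\|P\|\le e^{1/5}-1<1/4$. Thus $p_s^2/p$ is the Gaussian density with inverse covariance $I+2P$, multiplied by
$$\frac{\det(I+P)}{\det(I+2P)^{1/2}}\le e^{\|P\|^2}\le e^{1/16}.$$
Hence $\int|\nabla(p_s^2/p)|\le e^{1/16}\sqrt{\operatorname{tr}(I+2P)}\le2\sqrt d$. Passing to the limit yields
$$\sigma\,\mathbb E|\mu^*(e^{tU}c)-\mu^*(c)|\le t\,(2\lambda\sqrt d)^{1/2},$$
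which proves (a).

**(b)** Suppose $\lambda=0$. Taylor expansion of $J$ gives
$$\int q(c)\big[h((W+tB)^\top c)-c^\top(W+tB)\mu^*(c)\big]dc=o(t^2), \tag{6}$$
and the integrand is nonnegative.

Let $e=x-x'$ be a switch at the context $c_0$. Near $c_0$, the window is bounded below, and $\mu^*$ equals $x$ or $x'$ according as $c^\top We$ is positive or negative.

Suppose that $Be$ is not a multiple of $We$. Then $c^\top Be$ is nonzero at points of the hyperplane $c^\top We=0$ arbitrarily close to $c_0$. After possibly exchanging $x$ and $x'$, we have $c^\top Be\le-b<0$ on a small ball around one such point. Within this ball, the slab $0<c^\top We<tb/2$ has volume $\Omega(t)$. On the slab, the bracket in (6) is at least $-c^\top(W+tB)e\ge tb/2$. This contradicts (6).

So the given switches satisfy $Be_i=\alpha_iWe_i$ for scalars $\alpha_i$. They obey a relation $\sum_ia_ie_i=0$ that is unique up to scale and has every $a_i\ne0$. Applying $B$ and using injectivity of $W$ gives $\sum_ia_i\alpha_ie_i=0$. All the $\alpha_i$ are therefore equal, and $B$ is a multiple of $W$. This is impossible for a unit matrix orthogonal to $W$. ∎

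## C Proof of Theorem 2

**Lemma 3** (Minkowski–Radon; see Bonnesen and Fenchel [1934]). *Let $z$ be the centroid, within its affine hull, of a compact convex set of dimension at most $D$, where $D\ge1$. For every $x$ in the set, $z-(x-z)/D$ is also in the set.*

**Lemma 4.** *Let $r$, $x$ and $\hat x$ be jointly distributed, with $r$ being $\beta$-smooth, $x\in K$ and $\hat x\in\partial h(r)$. If $\mathbb E[h(r)-r\cdot x]\le\alpha$, then $\mathbb E|x-\hat x|\le2k\sqrt{\beta\alpha}$.*

*Proof.* Fix $j$ and $t>0$. Put $a=h(r)-r\cdot x\ge0$ and $\psi(r)=(h(r)-h(r-te_j))/t$, so that $|\psi|\le1$. The inequalities $h(r\pm te_j)\ge(r\pm te_j)\cdot x$ give
$$\psi(r)-a/t\le x_j\le\psi(r+te_j)+a/t .$$
The same bounds hold for $\hat x_j$ with $a=0$. Hence
$$\mathbb E|x_j-\hat x_j|\le\mathbb E[\psi(r+te_j)-\psi(r)+a/t]\le\beta t+\alpha/t .$$
Optimize over $t$ and sum over $j$. ∎

**Proof of Theorem 2.** A summand $X$ of $\hat J_g(f)$ satisfies $|X|\le\Gamma$ and $\mathbb EX^2\le\Gamma\int w_{f,g}\,dm_g\le2\Gamma$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $\hat J_g(f)$ is within
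$$2\sqrt{\Gamma\ell/n}+\frac{4\Gamma\ell}{3n}\le4\sqrt{\Gamma\ell/n}$$
of its mean. By homogeneity, $\mathbb Eh(f(c))=\int h\,dm_f$ and
$$\mathbb E\hat J_g(f)=\int h\,w_{f,g}\,dm_g-\mathbb E\Big[w_{f,g}(\theta_g(c))\big(h(g(c))-g(c)\cdot\mu(c)\big)\Big].$$
The integral is within $\rho$ of $\mathbb Eh(f(c))$. The subtracted term is nonnegative for every $g$, and is at most $\Gamma\eta$ for $g=f^*$. Also, $\mathbb E\hat J_f(f)=\mathbb E[f(c)\cdot\mu(c)]$. These facts prove (2).

It follows that $f^*\in G$ and that $L\le\alpha$ on $G$. Since $L$ is convex, $L\le\alpha$ on $\operatorname{conv}G$. Let $\hat x(c)\in\partial h(\hat f(c))$ be a measurable selection that attains the minimum in the regret. Then
$$\mathrm{Reg}(\hat f)=L(f^*)+\mathbb E[f^*\cdot(\mu-\hat x)] .$$

For (a), Lemma 3 gives $g\in\operatorname{conv}G$ with $(D+1)\hat f=f^*+Dg$. Since $\hat f\cdot(\mu-\hat x)\le0$,
$$\mathbb E[f^*\cdot(\mu-\hat x)]\le D\,\mathbb E[g\cdot(\hat x-\mu)]\le D\,L(g)\le D\alpha .$$
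For (b), apply Lemma 4 with $r=\hat f(c)$ and $x=\mu(c)$, and use $|f^*|\le1$. ∎

**Proof of Lemma 2.** Use a $\rho/8$-net to partition the sphere into $M\le(17/\rho)^k$ cells of diameter at most $\rho/4$. Let $\hat m_f$ be the empirical version of $m_f$ from $N$ contexts, and put $e_f(A)=|\hat m_f(A)-m_f(A)|$. Then
$$\mathbb E\sum_Ae_f(A)\le\sum_A\sqrt{m_f(A)/N}\le\sqrt{M/N}.$$
By McDiarmid's inequality, with probability at least $1-\delta$, every $f$ satisfies $\sum_Ae_f(A)\le\sqrt{M/N}+\sqrt{2\ell/N}$. For the stated $N$ this is at most $\rho/(16\Gamma)$.

For $f\ne g$, set $w=\min\{\Gamma,\hat m_f(A)/\hat m_g(A)\}$ on each cell $A$, with $w=\Gamma$ if the denominator vanishes. Overlap gives
$$|w\hat m_g(A)-\hat m_f(A)|=(\hat m_f(A)-\Gamma\hat m_g(A))_+\le e_f(A)+\Gamma e_g(A).$$
Thus $\sum_A|w\,m_g(A)-m_f(A)|\le2\sum_A(e_f(A)+\Gamma e_g(A))\le\rho/4$. Now approximate $\psi$ within $\rho/4$ by a function that is constant on cells and bounded by 1. The total error is at most $(\rho/4)(2+\rho/4)+\rho/4\le\rho$. ∎

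**Proof of Corollary 1.** Replace $c$ by $c/|c|$. This divides the regret of every linear mapping by $\mathbb E|c|\le\sqrt d$. For $V\in\mathcal W_\kappa$, put $\Sigma=V^\top V$. Integrating in polar coordinates shows that, up to a constant independent of $V$, the measure $m_V$ has density
$$(\det\Sigma)^{-1/2}(\theta^\top\Sigma^{-1}\theta)^{-(k+1)/2}\in[\kappa^{-(k+1)},\kappa^k].$$
So we may take $\Gamma=\kappa^{2k+1}$.

Let $F\subset\mathcal W_\kappa$ be an $r$-net in operator norm, with $|F|\le(1+2/r)^{dk}$. The net point nearest to $W$ has loss at most $\eta=2r$. Treating it as the truth changes every regret by at most $2r$. Theorem 2(a), with $\rho=0$, bounds the original regret by
$$\sqrt d\,\Big[2r+(dk+1)\big(2r(1+\Gamma)+16\sqrt{\Gamma\ell/n}\big)\Big].$$
This is at most $\epsilon$ for $r=\epsilon/(20d^{3/2}k\Gamma)$ and $n\ge4096\,d^3k^2\Gamma\ell/\epsilon^2$. Finally, $\ell=O\big(dk^2\log(2d\kappa/(\epsilon\delta))\big)$. ∎

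## D Proof of Theorem 3

**Lemma 5.** *Every compact convex set $K$ inside the centered ball of radius $1/(4\sqrt k)$ is the feasible set of an environment. Take two such sets, each with a reward mapping and optimal feature expectations $\mu_\pm$. If a test on $n$ complete trajectories identifies the instance with probability at least $3/4$ in all environments with these feasible sets, then*
$$12kn\,\mathbb E|\mu_+(c)-\mu_-(c)|^2\ge1 .$$

*Proof.* Take $\gamma=1/2$ and $N_0$ equally likely initial states with zero features. The other states are absorbing, with features in $\{\pm1/\sqrt k\}^k$. Thus $y\in\{\pm b\}^k$, where $b=1/(2\sqrt k)$. *Executing* $x\in K$ moves to an absorbing state so that the coordinates of $y$ are independent with mean $x$. Bounding relative entropy by $\chi^2$ in each coordinate gives
$$\mathrm{KL}(x\,\|\,x')\le\sum_j\frac{(x_j-x_j')^2}{b^2-x_j'^2}\le6k|x-x'|^2 .$$

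Actions are points of the torus $[-\frac12,\frac12)^k$. Each initial state $s$ has an offset $z_s$, and action $v$ executes the projection onto $K$ of $v+z_s$ modulo 1. The feasible set is $K$ for all offsets. The expert plays $\mu(c)-z_s$ modulo 1.

Draw the offsets independently and uniformly. The observed initial states are distinct except with probability at most $n^2/N_0$. When they are distinct, the observed actions are uniform and independent of the pairs $(c_i,y_i)$. By Pinsker's inequality, the two data laws are therefore within total variation
$$\big(3kn\,\mathbb E|\mu_+-\mu_-|^2\big)^{1/2}+n^2/N_0 .$$
The test forces this to be at least $1/2$. Let $N_0\to\infty$. ∎

Below, $\mathbb B$ denotes a Euclidean unit ball.

**(a)** Write $k=2m$, and split vectors into two blocks of length $m$. Set
$$W_+=\operatorname{diag}(I,I/\kappa),\qquad K_+=\tau\operatorname{conv}\big((\mathbb B\times\mathbb B)\cup(\{0\}\times3\mathbb B)\big),$$
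where $\tau\le1/(12\sqrt k)$. Then $h_+(r)=\tau\max\{|r_1|+|r_2|,\,3|r_2|\}$. Define the minus instance by exchanging the blocks.

*The data are almost the same.* Put $t=\kappa/2$. Both experts have $\mu(c)=\tau(c_1/|c_1|,c_2/|c_2|)$ unless $|c_2|\ge t|c_1|$ or $|c_1|\ge t|c_2|$. With $s=(t^2-1)/(4t^2)$,
$$\Pr(|c_2|\ge t|c_1|)\le\mathbb Ee^{s(|c_2|^2-t^2|c_1|^2)}=\Big(\frac{2t}{1+t^2}\Big)^m\le(4/\kappa)^m .$$
Both sets have radius at most $3\tau$, so $\mathbb E|\mu_+-\mu_-|^2\le72\tau^2(4/\kappa)^m$.

*No output suits both instances.* Fix any mapping $f$ and a context $c$. If $|f_2(c)|\ge|f_1(c)|$, a maximizer of $f(c)$ over $K_+$ lies in $\{0\}\times3\tau\mathbb B$. (All maximizers do unless $f(c)=0$.) It loses at least $\tau(|c_1|-2|c_2|/\kappa)$ in true value. Otherwise the symmetric statement holds in $K_-$. Therefore
$$\mathrm{Reg}_+(f)+\mathrm{Reg}_-(f)\ge\tau\,\mathbb E\Big(\min_i|c_i|-\tfrac12\max_i|c_i|\Big)_+\ge a\tau\sqrt k$$
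for an absolute $a>0$. Indeed, the expectation divided by $\sqrt k$ is positive for each $m$. By the law of large numbers and Fatou's lemma, its limit inferior is at least $1/(2\sqrt2)$.

Choose $\tau=3\epsilon/(a\sqrt k)$, which is allowed when $\epsilon\le a/36$. An output of regret at most $\epsilon$ then identifies the instance, and Lemma 5 gives the bound.

**(b)** Take $K=\tau\mathbb B$ and $W=R/\sqrt k$ with $R$ orthogonal, so that $J(V)=\tau\,\mathbb E|V^\top c|$. By rotation invariance, we may compute the curvature at $R=I$. Let $B$ be traceless with symmetric part $B_s$, and let $u$ be uniform on the sphere. Then
$$\langle B,\mathcal HB\rangle=\tau\sqrt k\;\mathbb E|c|\;\mathbb E\big[|B^\top u|^2-(u^\top Bu)^2\big]=\tau\sqrt k\;\mathbb E|c|\,\Big(\frac{\|B\|^2}{k}-\frac{2\|B_s\|^2}{k(k+2)}\Big).$$
The curvature is thus $\tau\sqrt k\,\mathbb E|c|/(k+2)\ge\tau/3$, using $\mathbb E|c|\ge\sqrt{k-1}$. Choose $\tau\le3\lambda$ so that it equals $\lambda$.

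Take two rotations with $\|W_+-W_-\|=3\epsilon$. Since $\mu_\pm(c)=\tau R_\pm^\top c/|c|$,
$$\mathbb E|\mu_+-\mu_-|^2=9\tau^2\epsilon^2\le81\lambda^2\epsilon^2 .$$
An $\epsilon$-accurate estimate identifies the instance, so Lemma 5 gives the bound.

**(c)** Choose $A\in\mathbb R^{d\times(k-d)}$ with $\|A\|^2=d$. For small $\tau$, let
$$W_\pm=\frac{[\,I,\ \pm A\,]}{\sqrt{2d}},\qquad K_\pm=\{(x,z):|x\pm Az|^2+|z|^2\le\tau^2\},$$
realized as in Lemma 5. Then $\langle W_+,W_-\rangle=0$. In both instances the optimum is $\mu(c)=(\tau c/|c|,0)$, so the laws of $(c,y)$ agree.

Each $K_\pm$ is an ellipsoid and has a unique outer normal at $\mu(c)$. Hence, if the expert is optimal over $K_\pm$ for a matrix $V$, then $V^\top c$ is a nonnegative multiple of $W_\pm^\top c$ for every $c$. Since $W_\pm^\top$ is injective, linearity forces $V$ to be a nonnegative multiple of $W_\pm$. ∎
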